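\documentclass[12pt]{article}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\bibpunct{(}{)}{;}{a}{,}{,}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\V}{\mathcal{V}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\ej}{\mathbf{e}_j}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator*{\argmin}{argmin}

\title{A Short Proof of Consistency of Penalized Maximum Likelihood
for Continuous Time Bayesian Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

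\begin{document}
\maketitle

\begin{abstract}
A continuous time Bayesian network (CTBN) is a Markov jump process whose
coordinates interact along a directed graph. The main theorem of
\citet{Shpak} bounds the $\ell_\infty$-error of the LASSO estimator computed
from one fully observed trajectory, and implies that thresholding recovers the
graph. We prove this theorem, with its original assumptions and constants, from
three short lemmas. The proof needs no martingale theory, no imported
concentration inequality and no preliminary localization of the estimator. The
same lemmas give a smaller error bound under weaker conditions on the
observation time.

\medskip
\noindent\textbf{Keywords and phrases:} continuous time Bayesian networks,
structure learning, LASSO penalty, Markov jump process, cone invertibility
factor.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

CTBNs, introduced by \citet{Nod}, describe systems of discrete variables
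evolving in continuous time. Each variable jumps at a rate determined by the
current states of its parents in a graph, and structure learning is the task
of finding these parents from data. When the logarithms of the rates are linear
in the states of the other variables, the graph is encoded in the support of a
parameter vector, which can be estimated by $\ell_1$-penalized maximum
likelihood.

The guarantee for this method is Theorem~5.5 of the dissertation of
\citet{Shpak}, and this theorem is our subject. The dissertation also contains
separate results on static networks and on an algorithm for incomplete data,
which we do not consider.

\subsection{Earlier work}

The theorem first appeared in \citet{SMR}. There is also a journal version
\citep{CMRS}, which we have not consulted, so our comparisons refer to the
dissertation. The proof given there uses seven auxiliary results
(Proposition~5.8 and Lemmas~5.9--5.14) and has three parts. The gradient of the
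likelihood is controlled through a martingale, its stochastic exponential and a
Poisson bound on the number of jumps. Occupation times are controlled by the
inequality of \citet{Lezaud98}, which rests on perturbation theory for
eigenvalues. Finally, following \citet{Cox}, the estimator is localized by
moving along a ray from the true parameter and solving the equation
$\eta e^{-\eta}=\tau$, after which its error is bounded.

Our ingredients also have a history. The cone inequality \eqref{eq:upper} and
the cone invertibility factor come from \citet{YeZhang} and \citet{Cox}.
Inequality \eqref{eq:scalar} is of the self-concordance type; see \citet{Bach}
and \citet{Faury}. Its closest relative is the bound
$e^{-v}-1+v\ge v^2/(2+|v|)$, which \citet{Vuffray} use for Ising models to
verify restricted strong convexity on a ball. Obtaining exponential moments
from a likelihood ratio is the classical method of exponential tilting.
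Bounding a Feynman--Kac semigroup through its quadratic form is the method of
\citet{Wu}, and estimates for killed chains in the spirit of \eqref{eq:form}
appear in \citet{AldousBrown}. Up to constants, Lemma~\ref{lem:occupation} also
follows from known Bernstein inequalities \citep{Lezaud01}.

\subsection{Overview of the paper and its contributions}

Section~\ref{sec:notation} describes the model, Section~\ref{sec:main} states
the results and Section~\ref{sec:proofs} proves them.
Section~\ref{sec:extension} records what more the proof gives. The
simplifications are as follows:
\begin{itemize}
\item the error is bounded in one step, because a curvature inequality valid on
the whole parameter space leads to a \emph{linear} inequality for
$\|\hat\beta-\beta\|_\infty$; the ray argument, the comparison of Hessians and
the transcendental equation all disappear;
\item the gradient is bounded using only the fact that a likelihood ratio has
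mean one;
\item Lezaud's theorem is replaced by a direct computation, in which we drop
from the variance all pairs of states that do not contain a given state.
\end{itemize}

\section{Notation and preliminaries}\label{sec:notation}

Let $\V$ be a set of $d\ge2$ nodes and let $\X=\{0,1\}^{\V}$. We observe on
$[0,T]$ a Markov jump process $X$ on $\X$ with initial distribution $\nu$ and
intensity matrix $Q$. Each jump changes one node. A \emph{transition} is a
triple $i=(w,c,s)$: the node $w$ jumps from $s$ to $s'=1-s$, while the other
nodes are in the configuration $c$. Its intensity is
\[
 q_i=Q_w(c,s,s')=\exp\big({\beta^{w}_{s,s'}}^{\!\top}Z_w(c)\big),
\]
where $Z_w(c)\in\{0,1\}^{d-1}$ is the vector of dummy variables encoding $c$.
As in Remark~5.3 of \citet{Shpak}, intercepts are left out; see
Remark~\ref{rem:intercept} below.

We stack the vectors $\beta^w_{s,s'}$ into $\beta\in\R^p$, where $p=2d(d-1)$.
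Let $z_i\in\{0,1\}^p$ be equal to $Z_w(c)$ in the block $(w,s,s')$ and to zero
elsewhere, so that $q_i=\exp(\beta^\top z_i)$. Put $\Delta=\max_i q_i$.

Let $t(\bs)$ be the time spent by $X$ in the state $\bs\in\X$. Let $n_i$ be the
number of occurrences of the transition $i$, and let $t_i$ be the time spent in
its starting state. Under a parameter $\theta\in\R^p$ the trajectory has the
usual density $\nu(X(0))\exp(-T\ell(\theta))$ with respect to a measure not
depending on $\theta$, where
\begin{equation}\label{eq:loss}
 \ell(\theta)=\frac1T\sum_i\Big[t_i\,e^{\theta^\top z_i}-n_i\,\theta^\top z_i\Big].
\end{equation}
The LASSO estimator with the tuning parameter $\lambda>0$ is
\[
 \hat\beta\in\argmin_{\theta\in\R^p}\{\ell(\theta)+\lambda\|\theta\|_1\}.
\]
It exists because $\ell$ is bounded from below ($n_i>0$ implies $t_i>0$). All
statements below hold simultaneously for all minimizers.

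All $q_i$ are positive, so $X$ is irreducible and has a positive stationary
distribution $\pi$. We write $\langle\cdot,\cdot\rangle_\pi$ and
$\|\cdot\|_\pi$ for the inner product and the norm of $L^2(\pi)$, and put
$\|\nu\|_2=\|\nu/\pi\|_\pi\ge1$. Let $Q^*$ be the adjoint of $Q$ in $L^2(\pi)$
and let $\rho_1$ be the smallest positive eigenvalue of $-(Q+Q^*)/2$. This
operator is nonnegative and its kernel consists of the constants, so
\begin{equation}\label{eq:gap}
 -\langle f,Qf\rangle_\pi\ge\rho_1\Var_\pi f\qquad\text{for all } f\colon\X\to\R.
\end{equation}

Let $S\neq\emptyset$ be the support of $\beta$ and let
$\beta_{\min}=\min_{j\in S}|\beta_j|$. The set $S_w$ of parents of $w$ consists
of the nodes whose coefficient in $\beta^w_{0,1}$ or in $\beta^w_{1,0}$ is
nonzero. Put $M=\max_w|S_w|$. Let $I_0$ be the set of transitions $(w,c,s)$ in
which $c$ vanishes outside $S_w$, so that $|I_0|\le 2^{M+1}d$. With $\pi_i$
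denoting the stationary probability of the starting state of $i$, define
\[
 \pi_*=\min_{i\in I_0}\pi_i,\qquad \zeta_0=\pi_*/2 .
\]
Finally, for $\xi>1$ let
$\cone(\xi,S)=\{\theta:\|\theta_{S^c}\|_1\le\xi\|\theta_S\|_1\}$. The
deterministic cone invertibility factor of \citet{Shpak} is
\begin{equation}\label{eq:F}
 F(\xi)=\inf_{0\ne\theta\in\cone(\xi,S)}
 \frac{\sum_{i\in I_0}q_i\,(\theta^\top z_i)^2}{\|\theta_S\|_1\|\theta\|_\infty}.
\end{equation}

\section{Main results}\label{sec:main}

The next two statements are Theorem~5.5 and Corollary~5.6 of \citet{Shpak},
written in the notation above.

\begin{theorem}\label{thm:main}
Let $\varepsilon\in(0,1)$, $\xi>1$ and $K=(2+e^2)p$. Assume that $T\Delta\ge2$,
\begin{equation}\label{eq:T}
 T>\frac{36\log\big(2^{M+1}d\,\|\nu\|_2/\varepsilon\big)}{\rho_1\pi_*^2}
\end{equation}
and
\begin{equation}\label{eq:lambda}
 2\,\frac{\xi+1}{\xi-1}\log(K/\varepsilon)\sqrt{\frac{\Delta}{T}}
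 \le\lambda\le\frac{2\zeta_0F(\xi)}{e(\xi+1)|S|}.
\end{equation}
Then, with probability at least $1-2\varepsilon$,
\begin{equation}\label{eq:bound}
 \|\hat\beta-\beta\|_\infty\le R:=\frac{2e\xi\lambda}{(\xi+1)\zeta_0F(\xi)}.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor:main}
Under the assumptions of Theorem~\ref{thm:main}, let
$R\le\delta<\beta_{\min}/2$ and $\hat S=\{j:|\hat\beta_j|>\delta\}$. Then
$\PP(\hat S=S)\ge1-2\varepsilon$.
\end{corollary}

Condition \eqref{eq:lambda} forces $F(\xi)>0$, so the positivity of this factor
needs no separate proof.

\section{Proofs of the main results}\label{sec:proofs}

The first two lemmas are probabilistic and the third one is deterministic.

\begin{lemma}\label{lem:gradient}
For all $a\in(0,1]$ and $r>0$,
\[
 \PP\big(\|\nabla\ell(\beta)\|_\infty>r\big)\le 2p\exp\big(T\Delta a^2-Tar\big).
\]
\end{lemma}

\begin{proof}
Fix a coordinate $j$, with unit vector $\ej$, and let $h=\pm a$. The
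transitions with $z_{ij}=1$ all change the same node, so they start from
distinct states, and $\sum_i z_{ij}t_iq_i\le T\Delta$. Since
$z_{ij}\in\{0,1\}$ and $e^h-1-h\le h^2$ for $|h|\le1$, formula \eqref{eq:loss}
gives
\[
 \ell(\beta+h\ej)-\ell(\beta)
 =h\,\partial_j\ell(\beta)+\frac{e^h-1-h}{T}\sum_i z_{ij}t_iq_i
 \le h\,\partial_j\ell(\beta)+\Delta a^2 .
\]
The variable $\exp\{T\ell(\beta)-T\ell(\beta+h\ej)\}$ is a likelihood ratio, so
its mean is one. Hence $\Ex\exp\{-Th\,\partial_j\ell(\beta)\}\le\exp(T\Delta a^2)$.
Apply Markov's inequality and sum over the $2p$ choices of $(j,h)$.
\end{proof}

\begin{lemma}\label{lem:occupation}
For every $\bs\in\X$,
\[
 \PP\big(t(\bs)\le T\pi(\bs)/2\big)\le\|\nu\|_2\exp\big(-\rho_1\pi(\bs)T/12\big).
\]
\end{lemma}

\begin{proof}
Put $\gamma=\rho_1\pi(\bs)$. Kill the process at the rate $\rho_1/2$ while it
is in $\bs$. The generator $A$ of the killed process is $Q$ with $\rho_1/2$
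subtracted from the entry $(\bs,\bs)$. Writing $f_u=e^{uA}\mathbf 1$, the
probability of survival until time $T$ is
\begin{equation}\label{eq:survival}
 \Ex\,e^{-\rho_1t(\bs)/2}=\langle\nu/\pi,f_T\rangle_\pi\le\|\nu\|_2\|f_T\|_\pi .
\end{equation}
For any $f$, the variance $\Var_\pi f$ is the sum of
$\pi(\bu)\pi(\bu')(f(\bu)-f(\bu'))^2$ over unordered pairs of states
$\{\bu,\bu'\}$. Keeping only the pairs that contain $\bs$, we get from
\eqref{eq:gap}
\begin{equation}\label{eq:form}
 -\langle f,Af\rangle_\pi
 \ge\gamma\sum_{\bu\in\X}\pi(\bu)\Big[(f(\bu)-f(\bs))^2+\tfrac12f(\bs)^2\Big]
 \ge\frac{\gamma}{3}\,\|f\|_\pi^2 ,
\end{equation}
where the last step uses $(x-y)^2+y^2/2-x^2/3=(2x-3y)^2/6\ge0$. Thus
$\frac{d}{du}\|f_u\|_\pi^2=2\langle f_u,Af_u\rangle_\pi\le-\frac{2\gamma}{3}\|f_u\|_\pi^2$,
and $\|f_T\|_\pi\le e^{-\gamma T/3}$. By Markov's inequality and
\eqref{eq:survival}, the probability in question is at most
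$e^{\gamma T/4}\,\|\nu\|_2\,e^{-\gamma T/3}$.
\end{proof}

\begin{lemma}\label{lem:error}
Let $\xi>1$ and $F(\xi)>0$, and put
\[
 r=\frac{\xi-1}{\xi+1}\,\lambda,\qquad
 \tau=\frac{(\xi+1)|S|\lambda}{2\zeta_0F(\xi)} .
\]
If $\tau<1$, $\|\nabla\ell(\beta)\|_\infty\le r$ and $t_i\ge\zeta_0T$ for all
$i\in I_0$, then
\begin{equation}\label{eq:sharp}
 \|\hat\beta-\beta\|_\infty\le\frac{1}{1-\tau}\cdot
 \frac{2\xi\lambda}{(\xi+1)\zeta_0F(\xi)} .
\end{equation}
\end{lemma}

\begin{proof}
Let $b=\hat\beta-\beta$; we may assume that $b\ne0$. Put $x=\|b_S\|_1$,
$y=\|b_{S^c}\|_1$ and $\mu=2\lambda/(\xi+1)$. We estimate from both sides the
quantity
\[
 D=b^\top\big[\nabla\ell(\hat\beta)-\nabla\ell(\beta)\big]
  =\frac1T\sum_i t_iq_i\,(b^\top z_i)\big(e^{b^\top z_i}-1\big).
\]
The optimality of $\hat\beta$ gives $|\partial_j\ell(\hat\beta)|\le\lambda$ and
$\hat\beta_j\,\partial_j\ell(\hat\beta)=-\lambda|\hat\beta_j|$ for every $j$.
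Since $b_j=\hat\beta_j$ for $j\notin S$,
\begin{equation}\label{eq:upper}
 D\le\lambda x-\lambda y+r(x+y)=\mu(\xi x-y).
\end{equation}
For the lower bound we use
\begin{equation}\label{eq:scalar}
 v(e^v-1)\ge\frac{v^2}{1+|v|}\qquad(v\in\R),
\end{equation}
which follows from $e^v\ge1+v$ if $v\ge0$ and from $e^v\le1/(1+|v|)$ if $v<0$.
As $|b^\top z_i|\le x+y$, dropping the terms outside $I_0$ yields
\begin{equation}\label{eq:lower}
 D\ge\frac{\zeta_0}{1+x+y}\sum_{i\in I_0}q_i\,(b^\top z_i)^2\ge0 .
\end{equation}
By \eqref{eq:upper} and \eqref{eq:lower} we have $y\le\xi x$. So
$b\in\cone(\xi,S)$, $x>0$, and the definition \eqref{eq:F} gives
\begin{align*}
 \zeta_0F(\xi)\,x\,\|b\|_\infty
 &\le\mu(\xi x-y)+\mu(\xi x-y)(x+y)\\
 &\le\mu\xi x+\tfrac14\mu(\xi+1)^2x^2 .
\end{align*}
In the second line we used that the factors $\xi x-y$ and $x+y$ add up to
$(\xi+1)x$. Now divide by $x$ and use $x\le|S|\,\|b\|_\infty$. Since
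$\frac14\mu(\xi+1)^2|S|=\tau\zeta_0F(\xi)$, the result is
\[
 \zeta_0F(\xi)\|b\|_\infty\le\mu\xi+\tau\,\zeta_0F(\xi)\|b\|_\infty ,
\]
which is \eqref{eq:sharp}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We check the three conditions of Lemma~\ref{lem:error}. The upper bound in
\eqref{eq:lambda} says that $\tau\le1/e$, so $1/(1-\tau)<e$ and
\eqref{eq:sharp} implies \eqref{eq:bound}.

Take $a=(T\Delta)^{-1/2}\le1$ in Lemma~\ref{lem:gradient}. The lower bound in
\eqref{eq:lambda} gives $Tar\ge\log(K/\varepsilon)$, so
\[
 \PP\big(\|\nabla\ell(\beta)\|_\infty>r\big)\le 2pe\,\varepsilon/K\le\varepsilon .
\]
Finally, $\pi_i\ge\pi_*=2\zeta_0$ on $I_0$, so Lemma~\ref{lem:occupation},
condition \eqref{eq:T} and $\pi_*\le1$ give
\begin{equation}\label{eq:union}
 \PP\big(t_i<\zeta_0T\text{ for some }i\in I_0\big)
 \le2^{M+1}d\,\|\nu\|_2\,e^{-\rho_1\pi_*T/12}\le\varepsilon .
\end{equation}
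Hence all three conditions hold with probability at least $1-2\varepsilon$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
On the event \eqref{eq:bound} we have $|\hat\beta_j|\le R\le\delta$ for
$j\notin S$, and $|\hat\beta_j|\ge\beta_{\min}-R>\delta$ for $j\in S$.
\end{proof}

\section{Extension of the results}\label{sec:extension}

Condition \eqref{eq:lambda} requires $T$ to grow like $\log^2(d/\varepsilon)$.
\citet{Shpak} notes that the square could be removed at the price of further
restrictions on $T$. A different choice of $a$ in Lemma~\ref{lem:gradient}
removes it without any. Moreover, $\pi_*^2$ in \eqref{eq:T} can be replaced by
$\pi_*$.

\begin{theorem}\label{thm:extension}
Let $\varepsilon\in(0,1)$ and $\xi>1$. Assume that
\[
 T\ge\frac{12\log\big(2^{M+1}d\,\|\nu\|_2/\varepsilon\big)}{\rho_1\pi_*},
 \qquad
 2\,\frac{\xi+1}{\xi-1}\sqrt{\frac{\Delta\log(2p/\varepsilon)}{T}}
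 \le\lambda<\frac{2\zeta_0F(\xi)}{(\xi+1)|S|}.
\]
Then \eqref{eq:sharp} holds with probability at least $1-2\varepsilon$.
\end{theorem}

\begin{proof}
We have $\tau<1$, and \eqref{eq:union} still holds. Take $\theta=\ej$ with
$j\in S$ in \eqref{eq:F}. The transitions with $z_{ij}=1$ start from distinct
states, so
\[
 r<\lambda<\zeta_0F(\xi)\le\frac12\sum_{i\in I_0}\pi_iq_iz_{ij}\le\frac{\Delta}{2}.
\]
We may therefore use Lemma~\ref{lem:gradient} with $a=r/(2\Delta)$, which gives
\[
 \PP\big(\|\nabla\ell(\beta)\|_\infty>r\big)
 \le2p\exp\big(-Tr^2/(4\Delta)\big)\le\varepsilon .
\]
Lemma~\ref{lem:error} completes the proof.
\end{proof}

\begin{remark}\label{rem:intercept}
Intercepts can be estimated as well. Append a coordinate $1$ to each $Z_w(c)$,
so that $p=2d^2$, add the intercept coordinates to $S$, and compute $F(\xi)$
from the enlarged $z_i$ and $S$. The proofs of both theorems are unchanged.
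They apply to every minimizer whether or not the intercepts are penalized,
because for $j\in S$ we used only $|\partial_j\ell(\hat\beta)|\le\lambda$.
\end{remark}

\section{Conclusions and discussion}

We have proved the consistency theorem for fully observed CTBNs from the
density of a trajectory, the definition of the spectral gap and the optimality
conditions of the LASSO. The main limitation of the theorem remains: $\pi_*$ is
the probability of a single configuration of the whole network, so it is
typically exponentially small in $d$. Theorem~\ref{thm:extension} weakens the
dependence on $\pi_*$ in \eqref{eq:T}, but $\pi_*$ still enters the range of
$\lambda$ and the error bound through $\zeta_0$.

\begin{thebibliography}{99}

\bibitem[Aldous and Brown(1992)]{AldousBrown}
Aldous, D.~J. and Brown, M. (1992).
Inequalities for rare events in time-reversible Markov chains I.
In \emph{Stochastic Inequalities}, IMS Lecture Notes Monograph Series 22, 1--16.

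\bibitem[Bach(2010)]{Bach}
Bach, F. (2010).
Self-concordant analysis for logistic regression.
\emph{Electronic Journal of Statistics}, 4, 384--414.

\bibitem[C\k{a}ka\l{}a et~al.(2024)]{CMRS}
C\k{a}ka\l{}a, T., Miasojedow, B., Rejchel, W. and Shpak, M. (2024).
Structure learning for continuous time Bayesian networks via penalized likelihood.
\emph{Scandinavian Journal of Statistics}.

\bibitem[Faury et~al.(2020)]{Faury}
Faury, L., Abeille, M., Calauz\`enes, C. and Fercoq, O. (2020).
Improved optimistic algorithms for logistic bandits.
In \emph{Proceedings of the 37th International Conference on Machine Learning}.

\bibitem[Huang et~al.(2013)]{Cox}
Huang, J., Sun, T., Ying, Z., Yu, Y. and Zhang, C.-H. (2013).
Oracle inequalities for the lasso in the Cox model.
\emph{Annals of Statistics}, 41, 1142--1165.

\bibitem[Lezaud(1998)]{Lezaud98}
Lezaud, P. (1998).
Chernoff-type bound for finite Markov chains.
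\emph{Annals of Applied Probability}, 8, 849--867.

\bibitem[Lezaud(2001)]{Lezaud01}
Lezaud, P. (2001).
Chernoff and Berry--Ess\'een inequalities for Markov processes.
\emph{ESAIM: Probability and Statistics}, 5, 183--201.

\bibitem[Nodelman et~al.(2002)]{Nod}
Nodelman, U., Shelton, C.~R. and Koller, D. (2002).
Continuous time Bayesian networks.
In \emph{Proceedings of the 18th Conference on Uncertainty in Artificial
Intelligence}, 378--387.

\bibitem[Shpak(2022)]{Shpak}
Shpak, M. (2022).
\emph{Structure Learning and Parameter Estimation for Graphical Models via
Penalized Maximum Likelihood Methods}.
PhD dissertation, Maria Curie-Sk\l{}odowska University. arXiv:2301.13269.

\bibitem[Shpak et~al.(2020)]{SMR}
Shpak, M., Miasojedow, B. and Rejchel, W. (2020).
Structure learning for CTBN's via penalized maximum likelihood methods.
arXiv:2006.07648.

\bibitem[Vuffray et~al.(2016)]{Vuffray}
Vuffray, M., Misra, S., Lokhov, A.~Y. and Chertkov, M. (2016).
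Interaction screening: efficient and sample-optimal learning of Ising models.
In \emph{Advances in Neural Information Processing Systems 29}. arXiv:1605.07252.

\bibitem[Wu(2000)]{Wu}
Wu, L. (2000).
A deviation inequality for non-reversible Markov processes.
\emph{Annales de l'I.H.P. Probabilit\'es et Statistiques}, 36, 435--445.

\bibitem[Ye and Zhang(2010)]{YeZhang}
Ye, F. and Zhang, C.-H. (2010).
Rate minimaxity of the Lasso and Dantzig selector for the $\ell_q$ loss in
$\ell_r$ balls.
\emph{Journal of Machine Learning Research}, 11, 3519--3540.

\end{thebibliography}
\end{document}
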